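\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rtan}{r^{\mathrm{tan}}_{F,A}}
\newcommand{\rnat}{r^{\mathrm{nat}}_{F,A}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{A Short Proof of Last-Iterate Convergence\\ for Anchored Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the inclusion $0\in F(z)+A(z)$ for a monotone Lipschitz map $F$ and a maximally monotone operator $A$. Cai and Zheng~\cite{CZ26} proved that the last iterate of proximal anchored gradient descent has tangent residual $O(1/\sqrt T)$. Their proof, like those for the unconstrained case~\cite{SST26,Che26}, first bounds the trajectory by induction and then feeds that bound into a second recursion. This note proves their theorem with one telescoping sum and no bound on the trajectory. The main observation is that the residual regularized with weight $\mu$, plus $\mu$ times the initial distance to a solution, is nondecreasing in $\mu$. The algorithm, assumptions and range of parameters are unchanged, and the constant improves from about $112$ to $4$.
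\end{abstract}

\section{Introduction}
This note concerns the problem of finding $z\in\R^d$ with
\begin{equation}\label{eq:mi}
0\in F(z)+A(z),
\end{equation}
given a monotone $L$-Lipschitz map $F$ and a maximally monotone operator $A$. Taking $A$ to be a normal cone gives a monotone variational inequality. Taking $F=(\nabla_x\Phi,-\nabla_y\Phi)$ and $A=\partial g\times\partial h$ gives the convex-concave problem $\min_x\max_y\Phi(x,y)+g(x)-h(y)$. The quality of a point is measured by its tangent residual~\cite{COZ22},
\[
\rtan(z):=\inf_{c\in A(z)}\norm{F(z)+c}.
\]

\paragraph{Gradient Descent and Anchoring.}
Plain gradient steps can diverge on \eqref{eq:mi}, already when $F$ is a quarter turn of the plane and $A=0$. One cure is the look-ahead step of the extragradient method~\cite{Kor76}. Another is a vanishing pull toward the initial point, an idea that goes back to Halpern's iteration~\cite{Hal67} and to iterative regularization~\cite{BP74}. The two together give the optimal $O(1/T)$ rate~\cite{YR21,COZ24}. The pull alone gives proximal anchored gradient descent,
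\begin{equation}\label{PAGD}\tag{P-AGD}
z_{t+1}=J_{\alpha_tA}\bigl[(1-\beta_t)z_t+\beta_tz_0-\alpha_tF(z_t)\bigr],
\end{equation}
where $J_{\alpha_tA}$ denotes the resolvent.

\paragraph{Known Last-Iterate Rates.}
For $A=0$, Ryu, Yuan and Yin~\cite{RYY19} obtained rates arbitrarily close to $O(1/\sqrt T)$. Surina et al.~\cite{SST26} reached $O(1/\sqrt T)$ with the parameters
\begin{equation}\label{eq:schedule}
\alpha_t=\frac1{L\sqrt{t+\gamma}},\qquad \beta_t=\frac{\gamma}{t+\gamma},\qquad\gamma\ge2.
\end{equation}
Chen~\cite[Theorem 1]{Che26} gave an independent proof for $A=0$ and $\gamma=4$, and reports that this result first appeared in a 2025 dissertation. Cai and Zheng~\cite{CZ26} treated every maximally monotone $A$ and every $\gamma\ge2$. For any solution $z^\star$ they showed that
\begin{equation}\label{eq:CZ}
\rtan(z_T)\le\frac{25(\sqrt{12}+1)\,\gamma L\norm{z_0-z^\star}}{\sqrt{T-1+\gamma}}.
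\end{equation}
Kim and Alacaoglu~\cite{KA26} later adapted that argument to smaller step sizes for use in stochastic problems.

\subsection{Our Results}
We give a simpler proof of \eqref{eq:CZ}, which also lowers the constant.

\begin{theorem}\label{thm:intro}
Suppose that \eqref{eq:mi} has a solution $z^\star$. For every $z_0\in\R^d$, $\gamma\ge2$ and $T\ge1$, the iterates of \ref{PAGD} with parameters \eqref{eq:schedule} satisfy
\[
\rtan(z_T)\le\frac{4\gamma L\norm{z_0-z^\star}}{\sqrt{T-1+\gamma}}.
\]
\end{theorem}

\paragraph{Proof Idea of Theorem~\ref{thm:intro}.}
Iteration $t$ is a forward-backward step for the regularized operator $F+A+\mu_t(\cdot-z_0)$, where $\mu_t=\beta_t/\alpha_t$, and it contracts the residual of that operator. The difficulty is that the weight moves. It drops from $\mu_{t-1}$ to $\mu_t$ between steps, and it has to be set to $0$ at the end. The direct estimate of each change is proportional to $\norm{z_t-z_0}$, which is why one expects to need a bound on the trajectory.

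We instead add $\mu\norm{z_0-z^\star}$ to the residual with weight $\mu$. The sum is convex in $\mu$, and monotonicity of $F+A$ puts its minimum over $[0,\infty)$ at $\mu=0$. Lowering the weight therefore never increases it, wherever the iterate lies. The contraction inequalities then telescope.

\paragraph{Comparison with Earlier Proofs.}
The proof in \cite{CZ26} follows \cite{SST26}. It bounds the iterates by induction, derives a perturbed recursion for $z_{t+1}-z_t$, estimates the two coefficients of that recursion, solves it by a second induction, and converts the result into a residual bound.

The argument closest to ours is Chen's~\cite{Che26}, which already tracks the regularized residual and proves that it contracts. Our Lemma~\ref{lem:contract} is a composite version of that step. Chen's proof also needs an induction bounding the trajectory, an estimate for the drift of the weight, an auxiliary lemma on scalar recurrences, and an estimate for the final bias. Here the induction disappears, Lemma~\ref{lem:monotone} replaces both estimates, and the recurrence lemma is replaced by summing $1/\sqrt{t+\gamma}$. Table~\ref{tab:compare} summarizes the differences.

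\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
 & \cite{CZ26} & \cite{Che26} & This note\\
\midrule
Scope & any $A$, $\gamma\ge2$ & $A=0$, $\gamma=4$ & any $A$, $\gamma\ge2$\\
Bound on the trajectory & induction & induction & not needed\\
Changes of the weight & two error terms & two error terms & monotonicity in $\mu$\\
Main recursion & second induction & recurrence lemma & telescopes\\
Constant in Theorem~\ref{thm:intro} & $25(\sqrt{12}+1)$ & $6$ & $4$\\
\bottomrule
\end{tabular}
\caption{Three analyses of \ref{PAGD} with parameters \eqref{eq:schedule}.}
\label{tab:compare}
\end{table}

Two further ingredients have earlier sources. We handle $A$ through the vectors $c_t\in A(z_t)$ of \cite{COZ24} and the identity $z_t=J_{\alpha_tA}(z_t+\alpha_tc_t)$, as is done in \cite{CZ26}. Also, bounding the true residual by the regularized residual and $\mu\norm{z_0-z^\star}$ is a familiar last step in regularization arguments; see \cite{Nes12,CL24} for estimates of this type. Our contribution is to strengthen this bound, by convexity, to monotonicity in $\mu$, and to use the resulting quantity as a potential at every step.

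\section{Preliminaries}
All norms and inner products are Euclidean. Our assumptions are those of \cite{CZ26}:
\begin{enumerate}[label=(A\arabic*),leftmargin=3em,itemsep=0pt]
\item $F:\R^d\to\R^d$ satisfies $\ip{F(z)-F(w)}{z-w}\ge0$ for all $z,w$.
\item For a given $L>0$, we have $\norm{F(z)-F(w)}\le L\norm{z-w}$ for all $z,w$.
\item $A:\R^d\rightrightarrows\R^d$ is maximally monotone.
\item There is a point $z^\star$ with $-F(z^\star)\in A(z^\star)$.
\end{enumerate}

\subsection{Resolvents}
The only outside result we use is the following textbook fact (see, e.g., \cite{RY22}).

\begin{proposition}\label{prop:resolvent}
Under \textup{(A3)}, for each $\alpha>0$ the resolvent $J_{\alpha A}:=(\mathrm{Id}+\alpha A)^{-1}$ is a single-valued nonexpansive map defined on all of $\R^d$. Moreover, $c\in A(z)$ if and only if $z=J_{\alpha A}(z+\alpha c)$.
\end{proposition}

\subsection{Residuals}
The natural residual is $\rnat(z):=\norm{z-J_A(z-F(z))}$. For any $c\in A(z)$ it equals $\norm{J_A(z+c)-J_A(z-F(z))}$, which is at most $\norm{F(z)+c}$. Hence
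\begin{equation}\label{eq:residuals}
\rnat(z)\le\rtan(z)\le\norm{F(z)+c}\qquad\text{for all }c\in A(z).
\end{equation}

\section{Main Result}
For $t\ge0$, define the regularization weight and the forward map by
\[
\mu_t:=\frac{\beta_t}{\alpha_t}=\frac{\gamma L}{\sqrt{t+\gamma}},
\qquad
B_t(z):=(1-\beta_t)z+\beta_tz_0-\alpha_tF(z).
\]
Then \ref{PAGD} reads $z_{t+1}=J_{\alpha_tA}(B_t(z_t))$, and Proposition~\ref{prop:resolvent} shows that
\begin{equation}\label{eq:c}
c_{t+1}:=\frac{B_t(z_t)-z_{t+1}}{\alpha_t}\in A(z_{t+1}).
\end{equation}

\begin{theorem}[Last-iterate rate]\label{thm:main}
Under \textup{(A1)--(A4)}, run \ref{PAGD} with parameters \eqref{eq:schedule} from any $z_0\in\R^d$, and put $H:=\norm{z_0-z^\star}$. For all $T\ge1$,
\[
\rnat(z_T)\le\rtan(z_T)\le\norm{F(z_T)+c_T}\le\frac{4\gamma LH}{\sqrt{T-1+\gamma}}.
\]
\end{theorem}

This contains Theorem~\ref{thm:intro}. The vector $c_T$ is the same as in \cite{CZ26}, so it also implies all the residual bounds in Theorems 1 and 2 of that paper, whose right-hand sides are at least that of \eqref{eq:CZ}.

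\section{Proof of the Main Theorem}
For $t\ge1$ and $\mu\ge0$, define the regularized residual and the potential
\[
R_t(\mu):=\norm{F(z_t)+c_t+\mu(z_t-z_0)},
\qquad
V_t(\mu):=R_t(\mu)+\mu H.
\]
By \eqref{eq:residuals}, it suffices to bound $V_T(0)=\norm{F(z_T)+c_T}$.

\subsection{Step 1: Monotonicity in the Weight}
\begin{lemma}\label{lem:monotone}
For each $t\ge1$, the function $V_t$ is nondecreasing on $[0,\infty)$.
\end{lemma}

\begin{proof}
Let $g:=F(z_t)+c_t$. Since $F+A$ is monotone, $\ip{g}{z_t-z^\star}\ge0$. With the triangle inequality, this gives
\[
V_t(\mu)\ge\norm{g+\mu(z_t-z^\star)}\ge\norm g=V_t(0)\qquad\text{for all }\mu\ge0.
\]
As $V_t$ is convex, $V_t(\nu)\le\max\{V_t(0),V_t(\mu)\}=V_t(\mu)$ whenever $0\le\nu\le\mu$.
\end{proof}

\subsection{Step 2: Contraction at a Fixed Weight}
\begin{lemma}\label{lem:contract}
For each $t\ge1$, we have $(t+\gamma)\,R_{t+1}(\mu_t)\le(t-1+\gamma)\,R_t(\mu_t)$.
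\end{lemma}

\begin{proof}
Let $s:=t+\gamma\ge3$ and $q:=1-1/s$. Expand $\norm{B_t(z)-B_t(w)}^2$. The cross term is nonpositive by (A1) and $\beta_t\le1$, so by (A2) the result is at most $\norm{z-w}^2$ times
\[
(1-\beta_t)^2+\alpha_t^2L^2\le\Bigl(1-\frac2s\Bigr)^2+\frac1s=q^2-\frac{s-3}{s^2}\le q^2.
\]
Thus $B_t$ is $q$-Lipschitz. By definition, $\alpha_tR_k(\mu_t)=\norm{z_k+\alpha_tc_k-B_t(z_k)}$ for every $k\ge1$. Taking $k=t+1$ and then $k=t$, we obtain
\begin{align*}
\alpha_tR_{t+1}(\mu_t)
&=\norm{B_t(z_t)-B_t(z_{t+1})}\le q\norm{z_t-z_{t+1}}
&&\text{by \eqref{eq:c}}\\
&=q\norm{J_{\alpha_tA}(z_t+\alpha_tc_t)-J_{\alpha_tA}(B_t(z_t))}\le q\,\alpha_tR_t(\mu_t)
&&\text{by Proposition~\ref{prop:resolvent}.}
\end{align*}
Multiplying by $s/\alpha_t$ gives the claim.
\end{proof}

\subsection{Step 3: Telescoping}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Add $(t+\gamma)\mu_tH$ to both sides of Lemma~\ref{lem:contract}, and use $V_t(\mu_t)\le V_t(\mu_{t-1})$ from Lemma~\ref{lem:monotone}. For all $t\ge1$ this gives
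\begin{equation}\label{eq:telescope}
(t+\gamma)\,V_{t+1}(\mu_t)\le(t-1+\gamma)\,V_t(\mu_{t-1})+\mu_tH.
\end{equation}
To bound the initial term, note that $z_1=J_{\alpha_0A}(z_0-\alpha_0F(z_0))$ and $z^\star=J_{\alpha_0A}(z^\star-\alpha_0F(z^\star))$. Hence $\norm{z_1-z^\star}\le(1+\alpha_0L)H\le2H$. Since $\mu_0=1/\alpha_0=\sqrt\gamma L$, the definition of $c_1$ gives
\begin{equation}\label{eq:first}
R_1(\mu_0)=\norm{F(z_1)-F(z_0)}\le L\norm{z_1-z_0}\le3LH,
\end{equation}
and so $V_1(\mu_0)\le(3+\sqrt\gamma)LH$.

Put $n:=T-1+\gamma$ and sum \eqref{eq:telescope} over $t=1,\dots,T-1$. Since $\sum_{t=1}^{T-1}(t+\gamma)^{-1/2}\le\int_\gamma^nx^{-1/2}\,dx$,
\begin{equation}\label{eq:sum}
n\,V_T(\mu_{T-1})\le\gamma V_1(\mu_0)+H\sum_{t=1}^{T-1}\mu_t
\le\gamma LH\bigl(3+\sqrt\gamma+2\sqrt n-2\sqrt\gamma\bigr).
\end{equation}
The right-hand side is at most $4\gamma LH\sqrt n$, because $3-\sqrt\gamma\le2\le2\sqrt n$. By Lemma~\ref{lem:monotone} once more, $V_T(0)\le V_T(\mu_{T-1})\le4\gamma LH/\sqrt n$.
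\end{proof}

The following remark is not needed for the theorem. It shows that the short argument loses little.

\begin{remark}[The constant]
The constant $4$ can be lowered to $2$ by treating the first step more carefully. With $g:=F(z_1)+c_1$, monotonicity gives $\ip g{z_1-z_0}\ge\ip g{z^\star-z_0}\ge-H\norm g$. Using also $\mu_0^2\ge2L^2$ and \eqref{eq:first},
\[
R_1(\mu_0)^2\ge\norm g^2-2\mu_0H\norm g+\mu_0^2\norm{z_1-z_0}^2\ge-\mu_0^2H^2+2R_1(\mu_0)^2.
\]
So $R_1(\mu_0)\le\sqrt\gamma LH$, and the $3$ in \eqref{eq:sum} may be replaced by $\sqrt\gamma$.

For any fixed $T$ and $\gamma$, no constant below $1$ is valid. Take $d=1$ and $z_0=0$, let $A$ be the normal cone of $(-\infty,1]$, and let $F\equiv-m$ with $0<m<\mu_{T-1}$. Then $z^\star=1$ and $H=1$. The update is $z_{t+1}=\min\{1,(1-\beta_t)z_t+\beta_tm/\mu_t\}$, so $z_t<1$ for all $t\le T$. Hence $\rtan(z_T)=m$, which can be arbitrarily close to $\gamma LH/\sqrt{T-1+\gamma}$.
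\end{remark}

\begin{thebibliography}{SST+26}

\bibitem[BP74]{BP74}
A.~B. Bakushinskii and B.~T. Polyak. On the solution of variational inequalities. \emph{Soviet Mathematics Doklady} 15, 1974.

\bibitem[Che26]{Che26}
Z.~Chen. A unifying view of anchoring via operator-side Tikhonov regularization. arXiv:2605.30905, 2026.

\bibitem[CL24]{CL24}
L.~Chen and L.~Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. \emph{Journal of Machine Learning Research} 25(387):1--44, 2024.

\bibitem[COZ22]{COZ22}
Y.~Cai, A.~Oikonomou, and W.~Zheng. Finite-time last-iterate convergence for learning in multi-player games. In \emph{NeurIPS}, 2022.

\bibitem[COZ24]{COZ24}
Y.~Cai, A.~Oikonomou, and W.~Zheng. Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion. In \emph{ICML}, 2024.

\bibitem[CZ26]{CZ26}
Y.~Cai and W.~Zheng. Last-iterate convergence of anchored gradient descent. arXiv:2604.12235, 2026.

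\bibitem[Hal67]{Hal67}
B.~Halpern. Fixed points of nonexpanding maps. \emph{Bulletin of the American Mathematical Society} 73:957--961, 1967.

\bibitem[KA26]{KA26}
J.-H. Kim and A.~Alacaoglu. Improving the last-iterate guarantees of anytime algorithms for stochastic monotone variational inequalities. arXiv:2609.15257, 2026.

\bibitem[Kor76]{Kor76}
G.~M. Korpelevich. The extragradient method for finding saddle points and other problems. \emph{Ekonomika i Matematicheskie Metody} 12(4):747--756, 1976.

\bibitem[Nes12]{Nes12}
Y.~Nesterov. How to make the gradients small. \emph{Optima} 88:10--11, 2012.

\bibitem[RY22]{RY22}
E.~K. Ryu and W.~Yin. \emph{Large-Scale Convex Optimization: Algorithms \& Analyses via Monotone Operators}. Cambridge University Press, 2022.

\bibitem[RYY19]{RYY19}
E.~K. Ryu, K.~Yuan, and W.~Yin. ODE analysis of stochastic gradient methods with optimism and anchoring for minimax problems. arXiv:1905.10899, 2019.

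\bibitem[SST+26]{SST26}
A.~Surina, A.~Suggala, G.~Tsoukalas, A.~Kovsharov, S.~Shirobokov, F.~J.~R. Ruiz, P.~Kohli, and S.~Chaudhuri. An improved last-iterate convergence rate for anchored gradient descent ascent. arXiv:2604.03782, 2026.

\bibitem[YR21]{YR21}
T.~Yoon and E.~K. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. In \emph{ICML}, 2021.

\end{thebibliography}
\end{document}
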